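\documentclass[review,number]{elsarticle}
\biboptions{sort&compress}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{When stern-judging makes opinions random: finite populations, arbitrary action rules and rare errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stern-judging approves of helping the good and of refusing the bad. Uchida and Sasaki found that, in an infinite population of discriminators, private or noisy assessment brings the proportion of good images to $1/2$. This number does not show that opinions are random, since two hostile factions of equal size produce it too. We study the whole image matrix of $N$ well-mixed players, each of whom independently observes a game with probability $q$ and misjudges it with probability $\mu\le1/2$. Suppose first that intended help fails with a fixed probability in $(0,1/2]$. For arbitrary action rules, we prove that randomly sampled long-run opinions tend to independent fair coins as $N\to\infty$ if and only if $N(\mu+1-q)\to\infty$. For discriminators, fixed $0<q<1$ and large $N$, we then determine how rare errors may be, up to a constant factor in the exponent. The equilibrium is disordered if either error rate is at least $N^{-(1-q)N/400}$. If both are at most $N^{-30N/q}$, the population consists of at most two factions with high probability. In the same setting without errors, the expected time to reach such a state from any other state is $e^{\Theta(N\log N)}$.
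\end{abstract}

\end{frontmatter}

\section{Introduction}

People help strangers who will never return the favor. Since helping is costly, such behavior needs protection against free riders. Indirect reciprocity provides this protection through reputation: third parties watch what a person does, form an image of that person, and later give or withhold their own help accordingly \cite{NS98}.

The outcome depends on the rule by which images are formed. Stern-judging regards a donor as good if the donor helps a good recipient or refuses a bad one, and as bad otherwise \cite{Kandori92}. It belongs to the leading eight norms, and it is very successful when everybody shares the same images \cite{OI06,Pacheco06}.

In reality, people miss some events and misread others. The state of the population is then an image matrix, which records every player's opinion of every player \cite{Uchida10}. Uchida and Sasaki \cite{US13} studied this matrix for discriminators, who intend to help exactly those whom they regard as good. Using an independence argument for an infinite population, they closed the equilibrium equations for the first two moments. They concluded that the proportion of good images is $1/2$ whenever observation is incomplete or assessment is noisy. Their simulations suggested more, namely that the matrix becomes totally disordered.

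Later studies found the value $1/2$ in several settings. Okada et al.\ \cite{Okada18} obtained it for mixtures of cooperators, defectors and discriminators when each game has a single observer. Morsky et al.\ \cite{Morsky24} proved that it is a stable equilibrium of the corresponding differential equations. For complete observation, Fujimoto and Ohtsuki \cite{FO22} approximated the distribution of individual reputations by a Gaussian with mean $1/2$ and variance $1/(4N)$, where $N$ is the population size. Hilbe et al.\ \cite{Hilbe18} simulated the leading eight and analyzed the recovery from a single disagreement under complete observation.

The value $1/2$, however, is also compatible with perfect order. With complete observation and no errors, stern-judging splits a finite population into two hostile factions \cite{Oishi13}. Bae et al.\ \cite{Bae24} showed that all such splittings are equally likely in the limit of rare assessment errors, again for complete observation. They also pointed out that reputations of $1/2$ do not distinguish factions from randomly mixed opinions. The work closest to ours in method is that of Oishi et al.\ \cite{Oishi21}, on error-free stern-judging on random graphs of edge density $p$. By simulations and a mean-field approximation, they found a transition between order and disorder near $1-p\sim1/N$. One of their order parameters, the tetrad balance, is essentially the quantity we use, and our inequality (\ref{logistic}) is a rigorous counterpart of their mean-field equation for it.

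In this paper we analyze the finite stochastic process, with no moment closure, and determine when the image matrix is disordered. Theorem~\ref{thm1} gives explicit bounds that hold for arbitrary action rules, including rules that use the entire history. At a fixed positive rate of implementation errors, these bounds give a necessary and sufficient condition for disorder. Theorem~\ref{thm2} treats discriminators whose probability of observing a game is fixed and below one. It shows that the change from disorder to factions takes place at error rates $e^{-\Theta(N\log N)}$, and it gives the leading term of the correlation that remains in the disordered state.

We first specify the model and a measure of disorder for the image matrix. We then prove the two theorems and discuss their meaning and limits.

\section{The Model}

The population consists of $N\ge6$ players. At each time $t=0,1,2,\dots$, a donor $u$ and a recipient $v\ne u$ are drawn uniformly at random.

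The donor's intention to help or refuse is given by an \emph{action rule}. This may be any function, possibly randomized, of the pair $(u,v)$ and of the entire past, including the opinions of other players. Different players may use different rules. Intended help fails with probability $\epsilon$, whereas an intended refusal never turns into help. We write $a=1$ if help is given and $a=-1$ otherwise.

Every player, including $u$ and $v$, then observes the game with probability $q\in(0,1]$. An observer reassesses the donor by stern-judging, but reverses the verdict with probability $\mu$. All observations and errors are independent of one another, of the intention and of the past. In particular, two given players both observe with probability $q^2$, as in the calculation of \cite{US13}.

We assume $\mu,\epsilon\in[0,1/2]$ throughout, and abbreviate
\[
\delta=1-q,\qquad \lambda=1-2\mu,\qquad \rho=\delta+q\lambda=1-2q\mu .
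\]

\section{Image matrix}

Let $s_{ij}=1$ if $i$ regards $j$ as good and $s_{ij}=-1$ otherwise. Self-images are included. The image matrix is $S=(s_{ij})$, and $s_u$ denotes its $u$th column. A game changes only the donor's column:
\begin{equation}\label{update}
s'_{iu}=\begin{cases}
s_{iu}&\text{with probability }\delta,\\
a\,s_{iv}&\text{with probability }q(1-\mu),\\
-a\,s_{iv}&\text{with probability }q\mu .
\end{cases}
\end{equation}
Given the past and $(u,v,a)$, the entries of the new column are independent, with mean vector
\[
z=\delta s_u+q\lambda a\,s_v .
\]
A prime marks a value after the game, and $\Delta F=F'-F$. We write $\E_t$ for expectation conditional on the past before the pair is drawn.

Let $r_u$ be the proportion of players who regard $u$ as good, and let $r$ be the average of the $r_u$. We call $S$ \emph{balanced} if $S=hh^T$ for some $h\in\{-1,1\}^N$. The population then consists of at most two factions, with good images inside a faction and bad images across. Discriminators who make no errors never leave a balanced state.

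To measure order, put $C=S^TS$ and $p_{uw}=C_{uw}/N$, and define
\[
Q=\frac1{N^4}\sum_{i,j,u,w}s_{iu}s_{ju}s_{iw}s_{jw}
=\frac{\tr C^2}{N^4}=\frac1{N^2}\sum_{u,w}p_{uw}^2,
\qquad Y=1-Q .
\]
With $\|S\|$ the operator norm, these expressions give
\begin{equation}\label{basic}
1/N\le Q\le1,\qquad |\Delta Q|\le 2/N,\qquad \|S\|\le NQ^{1/4}.
\end{equation}
A balanced matrix has $Q=1$. For a matrix of independent fair signs, the mean of $Q$ is $Q_*=(2N-1)/N^2$.

Smallness of $Q$ is the four-cycle criterion for quasirandomness, which goes back to Chung, Graham and Wilson \cite{CGW89}. We recall what it means here. Sample $k$ judges and $l$ targets independently and uniformly, and record the $k\times l$ array of opinions. Consider the product of any nonempty set of cells of the array. After fixing all sampled players except the judge $i$ and target $j$ of one of these cells, the product has the form $f(i)s_{ij}g(j)$ with signs $f,g$. Its mean is therefore at most $\|S\|/N\le Q^{1/4}$ in absolute value. Expanding the indicator of a sign pattern in such products gives
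\begin{equation}\label{sample}
\bigl|\Prob(\text{the array equals a given pattern}\mid S)-2^{-kl}\bigr|\le Q^{1/4}.
\end{equation}
Conversely, $Q$ is the mean product of a sampled $2\times2$ array. Hence \emph{all sampled arrays of fixed size tend in distribution to independent fair coins if and only if $\E Q\to0$}. This is what we mean by disorder.

The action rules enter the evolution of $Q$ through a single matrix. Let $A$ have zero diagonal, and for $u\neq v$ let $A_{uv}=A_{vu}$ be the average of the conditional expected actions in the games $(u,v)$ and $(v,u)$. Put $L=I-A/(N-1)$. Since $|A_{uv}|\le1$, we have $0\preceq L\preceq2I$ in the positive semidefinite order, and $\tr L=N$. For every symmetric matrix $X$ determined by the past,
\begin{equation}\label{action}
\E_t[aX_{uv}]=\frac{\tr(AX)}{N(N-1)}=\frac{\tr X-\tr(LX)}{N}.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $H=C^2-(2N-1)C$. For arbitrary action rules,
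\begin{equation}\label{exact}
\frac N2\,\E_t\Delta Q=-(1-\rho^2)(Q-Q_*)-2q\delta\lambda\,\frac{\tr(LH)}{N^4}
+\frac{q^2\lambda^2(1-Q)}{N-1}.
\end{equation}
If $L\succeq\ell I$ with $\ell\ge0$, then
\begin{equation}\label{upper}
\frac N2\,\E_t\Delta Q\le-(1-\rho^2+2q\delta\lambda\ell)(Q-Q_*)+\frac{2q}{N-1}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $(u,v,a)$ and put $P=\sum_{w\ne u}s_ws_w^T-(N-1)I$. Then
\[
N^4\Delta Q=2\bigl((s_u')^TPs'_u-s_u^TPs_u\bigr).
\]
The diagonal of $P$ vanishes, so the mean of $(s_u')^TPs'_u$ is $z^TPz$. Direct multiplication gives
\[
s_u^TPs_u=H_{uu},\qquad s_u^TPs_v=H_{uv},\qquad s_v^TPs_v=H_{vv}+N^2-C_{uv}^2 .
\]
Consequently,
\[
\frac{N^4}2\,\E_t\Delta Q=\E_t\bigl[(\delta^2-1)H_{uu}+2q\delta\lambda\,aH_{uv}
+q^2\lambda^2(H_{vv}+N^2-C_{uv}^2)\bigr].
\]
We have $\tr H=N^4(Q-Q_*)$ and $\E_t[N^2-C_{uv}^2]=N^3(1-Q)/(N-1)$. Together with (\ref{action}), this proves (\ref{exact}).

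Since $x^2-(2N-1)x\ge-N^2$ for real $x$, we have $H\succeq-N^2I$. Therefore
\[
\tr(LH)\ge\ell\tr H-N^2\tr(L-\ell I)\ge\ell\tr H-N^3 .
\]
Inequality (\ref{upper}) follows because $2q\delta\lambda+q^2\lambda^2\le2q$.
\end{proof}

\section{Results}

The case of complete observation can be solved at once. For $q=1$ and $\mu>0$, the term containing $L$ in (\ref{exact}) disappears, and for all action rules
\[
\lim_{t\to\infty}\E Q_t=Q_*+\frac{(1-Q_*)\lambda^2}{\lambda^2+(N-1)(1-\lambda^2)} .
\]
The right side tends to zero exactly when $N\mu\to\infty$. For general $q$ the equation does not close, but it can be bounded on both sides.

\begin{theorem}\label{thm1}
Let the action rules and the initial matrix be arbitrary, and put $\kappa=2\mu+\delta\epsilon$. If $\kappa>0$, then for every time $t$ and every player $u$,
\begin{align}
\E Q_t&\le e^{-2q\kappa t/N}+\frac6{\kappa N},\label{t1a}\\
\E(2r(t)-1)^2&\le e^{-q\kappa t/N}+\frac{4(\mu+\delta)}{\kappa N},\label{t1b}\\
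\limsup_{t\to\infty}\E(2r_u(t)-1)^2&\le\frac{11(\mu+\delta)}{\kappa N}.\label{t1c}
\end{align}
Whether or not $\kappa>0$,
\begin{equation}\label{t1d}
\liminf_{t\to\infty}\E Q_t\ge\frac1{1+8N(\mu+\delta)} .
\end{equation}
In particular, let $\epsilon>0$ be fixed while $q$, $\mu$ and the action rules may depend on $N$. Then $\limsup_t\E Q_t\to0$ as $N\to\infty$ if and only if $N(\mu+1-q)\to\infty$.
\end{theorem}

\begin{proof}
Expected actions lie in $[-1,1-2\epsilon]$, so $|A_{uv}+\epsilon|\le1-\epsilon$ for $u\ne v$. For every real vector $x$,
\[
x^TAx\le-\epsilon\Bigl(\bigl(\textstyle\sum_ux_u\bigr)^2-|x|^2\Bigr)+(1-\epsilon)(N-1)|x|^2 .
\]
Hence $L\succeq\epsilon\frac{N-2}{N-1}I\succeq\frac\epsilon2I$. Put $\gamma=1-\rho^2+q\delta\lambda\epsilon$. Then $\gamma\le1$, because $\rho^2\ge2q\delta\lambda$, and
\[
\gamma/q=\delta\epsilon+\mu(4-4q\mu-2\delta\epsilon)\ge\kappa .
\]
Taking expectations in (\ref{upper}) with $\ell=\epsilon/2$ and iterating, we obtain
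\[
\E Q_t\le(1-2\gamma/N)^t+Q_*+\frac{2q}{\gamma(N-1)} .
\]
This implies (\ref{t1a}), since $Q_*\le2/N$, $\kappa\le3/2$ and $N\ge6$.

Next let $m=S^T\one$, where $\one$ is the vector of ones. Then $R=|m|^2/N^3$ is the average of the $(2r_u-1)^2$. Given $(u,v,a)$, each entry of the new column has variance at most
\[
1-(\delta-q\lambda)^2=1-\rho^2+4q\delta\lambda\le4q(\mu+\delta).
\]
Thus $m'_u$ has mean $\delta m_u+q\lambda am_v$ and variance at most $4q(\mu+\delta)N$. By (\ref{action}) with $X=mm^T$,
\[
\E_t\Delta|m|^2\le-\frac{(1-\rho^2)|m|^2+2q\delta\lambda\,m^TLm}{N}+4q(\mu+\delta)N .
\]
Therefore $N\E_t\Delta R\le-\gamma R+4q(\mu+\delta)/N$, and $\E R_t$ is bounded by the right side of (\ref{t1b}). As $(2r-1)^2\le R$, this proves (\ref{t1b}).

A fixed player $u$ is the donor with probability $1/N$, and convexity gives $(\delta m_u+q\lambda am_v)^2\le\delta m_u^2+qm_v^2$. So $x_u=(2r_u-1)^2$ satisfies
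\[
\E_t\Delta x_u\le\frac qN\Bigl(-x_u+\frac N{N-1}R+\frac{4(\mu+\delta)}N\Bigr).
\]
The bound on $\E R_t$ now yields (\ref{t1c}), since $24/5+4\kappa\le11$.

If $\mu+\delta>1/8$, then (\ref{t1d}) follows from $Q\ge1/N$. Otherwise $q\lambda^2\ge1-\delta-4\mu\ge1/2$. Since $C\succeq0$ and $0\preceq L\preceq2I$, we have $\tr(LH)\le2N^4Q$. Equation (\ref{exact}) gives
\[
\frac N2\,\E_t\Delta Q\ge-\alpha Q+\beta(1-Q),\qquad
\alpha=4q(\mu+\delta),\quad\beta=\frac{q^2\lambda^2}{N-1}.
\]
Here $0<\alpha+\beta\le1$, so iteration gives $\liminf_t\E Q_t\ge\beta/(\alpha+\beta)$. This implies (\ref{t1d}). The last assertion follows from (\ref{t1a}), (\ref{t1d}) and $\kappa\ge\epsilon(\mu+\delta)$.
\end{proof}

Bound (\ref{t1a}) says nothing when both error rates are of order $1/N$ or less. For discriminators with incomplete observation, disorder survives far below this level. We use $\eta=\max(\mu,\epsilon)$ as the measure of error.

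\begin{theorem}\label{thm2}
Fix $0<q<1$ and let all players be discriminators. There is $N_0(q)$ such that the following holds for all $N\ge N_0(q)$.
\begin{enumerate}
\item[(a)] If $\eta\ge N^{-\delta N/400}$, then every stationary distribution satisfies
\begin{equation}\label{sharp}
\E(2r-1)^2=O(N^{-1}),\qquad
N\,\E Q=2+\frac{q\lambda^2}{2-q-q\lambda^2}+O(N^{-1/4}),
\end{equation}
where the implied constants depend only on $q$.
\item[(b)] If $\eta\le N^{-30N/q}$, then every stationary distribution gives probability at least $1-N^{-N}$ to the balanced matrices.
\item[(c)] If $\eta=0$, then from every unbalanced matrix the expected number of games until balance lies between $N^{\delta N/400}$ and $N^{30N/q}$. If moreover $Q_0\le1/2$ and $N^5\le T\le N^{\delta N/400}$, then (\ref{sharp}) holds at a time drawn uniformly from $\{0,\dots,T-1\}$.
\end{enumerate}
\end{theorem}

For the rest of this section we work under the assumptions of Theorem~\ref{thm2}, with $N$ sufficiently large in terms of $q$. The letter $K$ denotes constants that depend only on $q$ and may change from line to line. Put
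\[
b=N^{-1/10},\qquad \cB=\{S:Y<b\},\qquad \cD=\{S:Y\ge1/2\}.
\]
The set $\cB$ contains the balanced matrices. We will show that a passage from $\cD$ to $\cB$ has probability at most $N^{-\delta N/200}$. The reverse passage needs at most one error and an event of probability at least $e^{-KN}$.

For discriminators, the expected action in the game $(u,v)$ is $(1-\epsilon)s_{uv}-\epsilon$. Thus
\begin{equation}\label{Adisc}
A=(1-\epsilon)\frac{S+S^T}2-\epsilon\one\one^T+Z,
\end{equation}
where $Z$ is diagonal and $\|Z\|\le1$. By (\ref{basic}), the largest eigenvalue of $A$ is at most $NQ^{1/4}+1\le N(1-Y/4)+1$. It follows that
\begin{equation}\label{gap}
L\succeq\ell I\qquad\text{with}\qquad\ell=\max(0,\;Y/4-3/N).
\end{equation}
We insert this in (\ref{upper}) and use $1-\rho^2\ge q(1-\lambda)$. For an absolute constant $K_0\ge1$ and all $\mu,\epsilon$, we get
\begin{equation}\label{logistic}
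N\,\E_t\Delta Q\le-q\delta\,Q(1-Q)+K_0/N .
\end{equation}

Since $Q$ moves in steps of size up to $2/N$, this drift alone gives a barrier that is only exponential in $N$. To gain the factor $\log N$ in the exponent, we use the geometric mean of the disagreements between columns in place of their arithmetic mean $Y$.

\begin{lemma}\label{lem:barrier}
From any state in $\cD$, the probability of entering $\cB$ before the first return to $\cD$ is at most $\Lambda=N^{-\delta N/200}$.
\end{lemma}

\begin{proof}
Put $\theta=\delta/2$. We first show that for all $x,y>0$,
\begin{equation}\label{swap}
\Bigl(\frac x{\delta x+qy}\Bigr)^\theta+\Bigl(\frac y{\delta y+qx}\Bigr)^\theta\le2 .
\end{equation}
By symmetry, let $y=(1-\tau)x$ with $0\le\tau<1$. The left side equals $2$ at $\tau=0$, and its derivative in $\tau$ is
\[
\theta q\bigl[(1-q\tau)^{-1-\theta}-(1-\tau)^{\theta-1}(1-\delta\tau)^{-1-\theta}\bigr].
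\]
This is nonpositive, because $1-q\tau\ge(1-\tau)^q$ and $q(1+\theta)\le1-\theta$. This proves (\ref{swap}).

Now define
\[
d_{uw}=1+b-p_{uw}^2\in[b,2],\qquad
\Psi=\prod_{u<w}d_{uw}^{-\theta/(N-1)} .
\]
We claim that $\E_t\Psi'\le\Psi$ whenever $b\le Y<1/2$. When $u$ is the donor, the inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
\frac{\Psi'}\Psi\le\frac1{N-1}\sum_{w\ne u}\Bigl(\frac{d_{uw}}{d'_{uw}}\Bigr)^\theta .
\end{equation}

Fix $(u,v,a)$ and $w\ne u$. Then $p'_{uw}$ has mean $\bar p=\delta p_{uw}+q\lambda ap_{vw}$ and variance at most $1/N$. The function $p\mapsto(1+b-p^2)^{-\theta}$ has Lipschitz constant at most $b^{-2}$ on $[-1,1]$. So replacing $p'_{uw}$ by $\bar p$ changes the expectation of a summand in (\ref{amgm}) by at most $2b^{-2}N^{-1/2}=2b^3$.

Put $M=\delta d_{uw}+qd_{vw}$ and $G=\frac{q\delta}2(p_{uw}-ap_{vw})^2$. Then
\[
1+b-\bar p^{\,2}=M+q(1-\lambda^2)p_{vw}^2+q\delta(p_{uw}-\lambda ap_{vw})^2\ge M+G,
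\]
where we used $(1-\lambda)^2\le1-\lambda^2$ and $(x+y)^2\le2x^2+2y^2$. Since $M+G\le2$ and $d_{uw}^\theta\ge b$, the mean value theorem gives
\begin{equation}\label{gain}
\Bigl(\frac{d_{uw}}{1+b-\bar p^{\,2}}\Bigr)^\theta
\le\Bigl(\frac{d_{uw}}M\Bigr)^\theta-\frac{\theta b}4\,G .
\end{equation}

The right side of (\ref{gain}) is also defined for $w=u$, and its absolute value is at most $2/b$. In averaging it, we may therefore take $w$ uniform among all players and independent of $(u,v,a)$, at a cost of $O(1/(bN))=O(b^3)$. By (\ref{swap}) and the symmetry between $u$ and $v$, its first term then has mean at most $1$. For its second term, (\ref{action}) and (\ref{gap}) give
\[
\E_t\,\frac1N\sum_w(p_{uw}-ap_{vw})^2=\frac{2\tr(LC^2)}{N^4}\ge2\ell Q\ge\frac b5 .
\]
Altogether $\E_t\Psi'/\Psi\le1-\theta q\delta b^2/40+Kb^3\le1$, which proves the claim.

The average of $1-p_{uw}^2$ over distinct pairs is $NY/(N-1)$. On $\cB$ the average of $d_{uw}$ is thus at most $3b$, so $\Psi\ge(3b)^{-\theta N/2}$. One game after a visit to $\cD$ we have $Y\ge1/3$. By concavity, $\log(b+x)\ge(1-x)\log b$ on $[0,1]$, so $\Psi\le b^{-\theta N/3}$ at that moment. We stop the supermartingale when it enters $\cB\cup\cD$. The probability that it stops in $\cB$ is at most
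\[
b^{-\theta N/3}(3b)^{\theta N/2}=(27b)^{\delta N/12}\le\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:escape}
From any unbalanced matrix, $\cD$ is reached within $N^5$ games with probability at least $e^{-KN}$. From any balanced matrix, this probability is at least $\eta e^{-KN}$.
\end{lemma}

\begin{proof}
An error-free game with a prescribed pair and a prescribed set of observers has probability at least $e^{-KN}$. Starting from an unbalanced $S$, we use a bounded number of such games to reach $Y\ge2y_0$, where $y_0=4K_0/(q\delta N)$.

Call a pair $u\ne v$ \emph{conflicting} if $s_{uv}C_{uv}\le0$. If there is no such pair, then $S$ is symmetric, because $C$ is. In this case there are $u\ne v$ and $i\ne u$ with $s_{iu}\ne s_{uv}s_{iv}$. Indeed, if some $s_{vv}=-1$, take $i=v$ and any $u\neq v$. If the diagonal is positive, fix $v$ and take an entry $(i,u)$ at which $S$ differs from $s_vs_v^T$; necessarily $i\ne u$ and $u\ne v$. The game $(u,v)$, observed by $i$ alone, flips $s_{iu}$. Afterwards $s_{iu}=-s_{ui}$, so one of $(i,u)$ and $(u,i)$ is conflicting.

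Let $(u,v)$ now be a conflicting pair. The vectors $s_u$ and $s_{uv}s_v$ differ in at least $N/2$ coordinates. By choosing the observers of the game $(u,v)$, we can give the new column any signs in those coordinates. For uniformly random signs, each $(p'_{uw})^2$ with $w\ne u$ has mean at most $1/4+1/N\le1/2$. Hence some choice gives
\[
\sum_{w\ne u}\bigl(1-(p'_{uw})^2\bigr)\ge\frac{N-1}2 .
\]
Next let $k=\lceil24K_0/(q\delta)\rceil$ other players act as donors toward $u$, with everybody observing. Their columns become $\pm s_u$. Therefore
\[
Y\ge\frac k{N^2}\Bigl(\frac{N-1}2-k\Bigr)\ge\frac k{3N}\ge2y_0 .
\]

From this state we let the process run freely, and write $\sigma$ for the time at which $Y$ first lies outside $[y_0,1/2)$. Inside this interval, (\ref{logistic}) gives $\E_t\Delta Y\ge N^{-2}$. By optional stopping, $\E\sigma\le N^2$ and
\[
2y_0\le\E Y_\sigma\le y_0+\Prob(Y_\sigma\ge1/2).
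\]
By Markov's inequality, $\cD$ is reached within $N^4$ games with probability at least $y_0-N^{-2}\ge1/N$. The whole construction uses at most $N^4+k+2<N^5$ games.

Finally, let $S=hh^T$ and choose $u\ne v$ with $h_u=h_v$. In the game $(u,v)$ observed by $v$ alone, $s_{vu}$ flips with probability $\epsilon(1-\mu)+\mu(1-\epsilon)\ge\eta$. The resulting matrix is not symmetric, so the first part applies to it.
\end{proof}

The next lemma shows that the order $N\log N$ in Lemma~\ref{lem:barrier} cannot be improved.

\begin{lemma}\label{lem:return}
Let $\omega=\lceil3q^{-1}\log N\rceil$ and $n=1+\omega(N-1)$. If $\eta=0$, then from any state the matrix is balanced after $n$ games with probability at least $N^{-25N/q}$.
\end{lemma}

\begin{proof}
With probability $q/N$, player $1$ is the first donor and observes that game, which sets $s_{11}=1$. Let $h$ be the resulting first column. Call $v$ \emph{settled} if $s_v=h_vh$, so that player $1$ is settled. When any $u$ acts toward a settled $v$, the action is $h_uh_v$. Each observer $i$ then sets $s_{iu}=h_ih_u$.

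Suppose that players $1,\dots,k$ are settled, and let $j=\min(k,N-k)\ge1$. Require the next $\omega j$ games to have a donor in $\{k+1,\dots,k+j\}$ and a recipient in $\{1,\dots,k\}$. Each game meets this requirement with probability at least $(j/N)^2$. If every entry of the $j$ new columns is reassessed at least once, those players become settled.

We repeat this step until $k=N$. The values of $j$ are $1,2,4,\dots$ and one final value, all at most $N/2$, and their sum is $N-1$. Since
\[
\sum_j j\log(N/j)\le\sum_j\sqrt{jN}\le4N,
\]
all requirements on the pairs hold with probability at least $e^{-8\omega N}$. Conditionally on them, a given entry is missed during its stage with probability $(1-q/j)^{\omega j}\le N^{-3}$. So no entry is missed with probability at least $1/2$. The total probability is at least $\frac q{2N}e^{-8\omega N}\ge N^{-25N/q}$.
\end{proof}

It remains to compute the correlations when $\cB$ is rarely visited.

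\begin{lemma}\label{lem:moments}
Let the current matrix have a distribution such that $\Prob(S\in\cB)\le N^{-4}$ and $|\E\Delta F|\le N^{-5}$ for every function $F$ of the matrix with values in $[0,1]$. Then (\ref{sharp}) holds.
\end{lemma}

\begin{proof}
Given $(u,v,a)$ and $w\neq u$, the mean of $(p'_{uw})^2$ is at most $\delta p_{uw}^2+qp_{vw}^2+1/N$. Hence $\E_t|\Delta Q|\le2N^{-2}(2NQ+1)\le6Q/N$, and by (\ref{basic}), $\E_t(\Delta Q)^2\le12Q/N^2$. Also $Q'\le3Q$. Taylor's formula and (\ref{logistic}) now give
\[
N\,\E_t\Delta(Q^k)\le-q\delta\,Q^kY+KQ^{k-1}/N\qquad(k=1,2,3).
\]
We take expectations. As $Q^{k-1}/N\ge N^{-3}$, terms of size $N^{-4}$ can be absorbed, and
\[
\E[Q^kY]\le\frac KN\,\E Q^{k-1},\qquad
\E Q^k\le\frac{\E[Q^kY]}b+N^{-4}\le\frac K{bN}\,\E Q^{k-1}.
\]
The second inequality yields $\E Q^3\le K(bN)^{-3}\le KN^{-2}$. Since $Q^k\le2Q^kY+8Q^3$, the first then yields $\E Q\le K/N$ and $\E Q^2\le K/N^2$. By Jensen's inequality,
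\begin{equation}\label{mom}
\E Q^\alpha\le KN^{-\alpha}\qquad(0<\alpha\le2).
\end{equation}

Next consider the row sums $g=S\one$, and put $W=|g|^2/N^3$. We have $(2r-1)^2\le W\le Q^{1/2}$. By (\ref{update}), $|\Delta g_i|\le2$ and
\[
\E_t\Delta g_i=-\frac{q(1+\lambda\epsilon)}Ng_i+\frac{q\lambda(1-\epsilon)}{N^2}(SS^T\one)_i+O(1/N).
\]
Since $|SS^T\one|\le N^{5/2}Q^{1/2}$, it follows that
\[
N\,\E_t\Delta W\le-2qW+2q\sqrt{WQ}+K/N\le q(Q-W)+K/N .
\]
Thus $\E W\le K/N$, which proves the first estimate in (\ref{sharp}).

The trace norm of $H$ is at most $N^4Q+2N^3\le3N^4Q$. Moreover,
\[
|\one^TH\one|\le|S^Tg|^2+2N|g|^2\le3N^5Q^{1/2}W\le3N^5Q^{3/4}W^{1/2}.
\]
By (\ref{Adisc}) and (\ref{basic}), therefore,
\[
N^{-5}|\tr(AH)|\le6Q^{5/4}+3Q^{3/4}W^{1/2}.
\]
The right side has mean $O(N^{-5/4})$ by (\ref{mom}) and the Cauchy--Schwarz inequality. Hence $N^{-4}\E\tr(LH)=\E Q-Q_*+O(N^{-5/4})$. Taking expectations in (\ref{exact}), we find
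\[
(1-\rho^2+2q\delta\lambda)(\E Q-Q_*)=\frac{q^2\lambda^2}N+O(N^{-5/4}).
\]
The first factor equals $q(2-q-q\lambda^2)\ge2q\delta$. This gives the second estimate in (\ref{sharp}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(a) By Lemma~\ref{lem:escape}, the expected time to reach $\cD$ from any state is at most $N^5e^{KN}/\eta$. Let $\pi$ be stationary. Kac's formula for a finite Markov chain states that
\[
\pi(\cB)=\sum_{S\in\cD}\pi(S)\,
\E\bigl[\text{visits to $\cB$ before the first return to $\cD$}\mid S_0=S\bigr].
\]
By Lemma~\ref{lem:barrier} and the strong Markov property, $\pi(\cB)\le\Lambda N^5e^{KN}/\eta\le N^{-4}$. So Lemma~\ref{lem:moments} applies.

(b) Let $U$ be the set of unbalanced matrices, and let $n$ be as in Lemma~\ref{lem:return}. A game involves at most $N+1$ error variables, which are independent of the choice of pairs and observers. So in $n$ games a balanced matrix moves to $U$ with probability at most $n(N+1)\eta\le1/2$. By Lemma~\ref{lem:return}, a matrix in $U$ moves out of $U$ with probability at least $N^{-25N/q}/2$. In a stationary distribution the two flows are equal, so
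\[
\pi(U)\le2n(N+1)\eta N^{25N/q}\le N^{-N}.
\]

(c) By Lemma~\ref{lem:return}, the expected time until balance is at most $nN^{25N/q}\le N^{30N/q}$. Starting in $\cD$, the probability of entering $\cB$ within $T$ games is at most $T\Lambda$, by Lemma~\ref{lem:barrier} and a union bound over the time of the preceding visit to $\cD$. An unbalanced matrix reaches $\cD$ with probability at least $e^{-KN}$, and it does so before balance because balanced states are absorbing. The expected time until balance is therefore at least
\[
\tfrac12e^{-KN}\lfloor1/(2\Lambda)\rfloor\ge N^{\delta N/400}.
\]
Finally, let $S_0\in\cD$ and draw the time uniformly from $\{0,\dots,T-1\}$. Then $\Prob(S\in\cB)\le T\Lambda\le N^{-4}$, and telescoping gives $|\E\Delta F|\le1/T\le N^{-5}$ for every $F$ with values in $[0,1]$. Lemma~\ref{lem:moments} completes the proof.
\end{proof}

\section{Discussion}

The collapse of stern-judging consists of two effects, which occur under different conditions. Let $\epsilon>0$ be fixed. By (\ref{t1c}), any positive value of $\mu+1-q$ brings the long-run reputation of each player within $O(N^{-1/2})$ of $1/2$ in root mean square. Even a player who knows everybody's opinions cannot do better. Opinions become random in the sense of (\ref{sample}) only when $N(\mu+1-q)$ is large, that is, when a typical game is missed or misjudged by many players.

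The same distinction appears in Theorem~\ref{thm2}. For $\epsilon=0$, the dynamics of discriminators is invariant under $s_{ij}\mapsto h_ih_js_{ij}$, a symmetry used by Bae et al.\ \cite{Bae24}. For $\mu>0$ the chain is irreducible, so its stationary distribution shares this symmetry, and $\E(2r_u-1)^2=1/N$. The proportion of good images is thus close to $1/2$ on both sides of the threshold, while $\E Q$ changes from $O(1/N)$ to almost $1$.

Why does incomplete observation need so few errors to sustain disorder? When everybody observes and nobody errs, the donor's column is replaced by a signed copy of another column, and repeated copying removes differences. When some players miss the game, the new column is a mixture of two old ones. Disagreements between columns are then averaged, and (\ref{swap}) shows that averaging resists any decrease of their geometric mean. The disagreements in turn lead donors to act against the expectations of observers, which creates further disagreements. Copying still leaves a trace in (\ref{sharp}). For the values $q=0.99$ and $\mu=0.01$ simulated in \cite{US13}, the limit of $N\E Q$ is about $18$, compared with $2$ for a matrix of independent coins.

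Several questions remain. Theorem~\ref{thm2} is asymptotic, and we have not optimized $N_0(q)$ or the constants $\delta/400$ and $30/q$. It does not give the exact constant in the exponent, nor does it cover the case in which $q\to1$ while both error rates vanish. We have also assumed a well-mixed population with independent observers. Networks and gossip correlate the information that players receive, and may change the thresholds. Finally, Lemma~\ref{lem:drift} uses the fact that a stern verdict is the product of two signs. The other members of the leading eight lack this form, and finding equally precise conditions for them is a natural next step.

\end{document}
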